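# From Enumeration to Interpolation: Goal-Oriented Sampling with Unbounded Waiting Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the age-aware remote Markov decision process (AR-MDP) of Li, Wu, Lee and Sun, a controller receives randomly delayed samples of an $n$-state source. It chooses an action and a time to wait before the next sample. Their main result is the exponential convergence of the OnePDSI iteration under a unichain hypothesis, with each iteration enumerating all waiting times up to a finite bound $z_{\max}$. We show that this hypothesis fails whenever there are at least two actions, and that the error of OnePDSI after $K$ iterations is $\Omega(1/K)$ in the worst case over cost functions.

We then give an algorithm for communicating models with a strictly feasible sampling constraint and finitely supported or geometric delay. Its worst-case optimality gap is $MR^{-K}$, where $M$ does not depend on the costs and $R>1$ depends only on the numbers of source states and actions. It allows $z_{\max}$ to be written in binary or to be infinite. The time needed for accuracy $\delta$ is polynomial in the input length, the mean delay, $\log(1/\delta)$ and a spectral index $\Lambda$ of the source. We prove $\Lambda\le n$ for lazy, reversible and slotted continuous-time sources, and $\Lambda\le\exp(O(\sqrt{n\log n}))$ for every source, however slowly it mixes. For general sources, approximating the optimal cost within a fixed constant is NP-hard.

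*Index Terms:* Age of Information, goal-oriented sampling, semi-Markov decision process, stochastic matrices, computational complexity.

## I. Introduction

A remote controller that may sample only rarely has to decide when a sample is worth taking. Li, Wu, Lee and Sun [1] formalized this as the AR-MDP. At each delivery, the controller selects an action, which it holds until the next delivery, and a waiting time before the next sample. The aim is to minimize the average cost under a bound on the sampling frequency.

The solver of [1], QuickBLP, runs an iteration called OnePDSI on a *lifted* MDP and then, if necessary, solves a linear program (LP). Its main guarantee [1, Theorems 5 and 6] is that OnePDSI has error $O(R^{-K})$ after $K$ iterations if the lifted MDP is unichain. From this, [1, Section VII-B] derives the operation count
$$O\big(|\mathcal Z|\,|\mathcal S|^2|\mathcal Y|^2|\mathcal A|^3\log(1/\delta)\big),$$
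where $\mathcal Z,\mathcal S,\mathcal Y,\mathcal A$ are the finite sets of waiting times, states, delays and actions.

Two difficulties remain. The first is that the unichain hypothesis cannot hold once the controller has a choice of action. The second is the factor $|\mathcal Z|$. A frequency limit of $2^{-k}$ takes $k$ bits to write, but it forces about $2^k$ slots between samples on average. Thus the lifted MDP is exponentially larger than its description when communication is scarce. Without a cap on waiting, it has infinitely many actions.

This raises the question: *can the optimal sampling policy be found at a worst-case exponential rate without enumerating the waiting times?*

We answer it for communicating models with a strictly feasible constraint and finitely supported or geometric delay. The main observation is that, along suitable residue classes, the powers of a stochastic matrix are close to low-degree polynomials on intervals of geometrically growing length. The best waiting time can then be found by locating roots of polynomials.

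## II. Related Work and Novelty

### A. Sampling and Control with Costly Observations

Sun *et al.* [3] showed that waiting before sampling can improve freshness under random delay. The AR-MDP [1], [2] brings this choice into a control problem. Related models with controlled observation times include self-triggered MDPs [4] and MDPs with observation costs [5].

Choosing a waiting time amounts to optimizing a linear recurrence generated by a stochastic matrix. The closest complexity result that we know is due to Chatterjee and Doyen [6]. For a Markov chain stopped at a time with a prescribed mean, they relate the exact problem to the Positivity problem for recurrences and give an exponential-time approximation.

### B. Convergence of Average-Cost Iterations

OnePDSI is relative value iteration applied after Schweitzer's data transformation [7]. It therefore converges geometrically on each *fixed* finite communicating instance [8]. Zurek and Chen [9] give explicit geometric rates in terms of a Bellman condition number, which depends on the costs in general weakly communicating models. Lee and Ryu [10] establish sublinear worst-case rates for value iteration methods, and Arda and Eryilmaz [11] obtain geometric rates for policy mirror descent when every policy is ergodic.

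An explicitly listed MDP can also be solved in polynomial time by linear programming; see [12] for fast algorithms. Applied to the lifted MDP, all these methods take time at least proportional to $|\mathcal Z|$.

### C. The Novelty of This Work

- **Limits of the earlier guarantee.** With two or more actions the lifted MDP is never unichain, and OnePDSI has no exponential rate that is uniform over costs (Theorem 1).
- **Methodology.** We bound an *oscillation index* $\Lambda$ for every stochastic matrix, independently of its mixing time (Theorem 2). This gives a Bellman minimization whose cost is polynomial in $\Lambda$ and $\log z_{\max}$ (Lemma 2).
- **Convergence and complexity.** Under assumptions (H1) and (H2) below, a one-layer algorithm solves the constrained problem with a worst-case exponential rate (Theorem 3). It permits unbounded waiting and geometric delay, the latter being left open in [1]. For general sources, a superpolynomial factor is unavoidable unless $\mathrm P=\mathrm{NP}$ (Theorem 4).

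Several tools are classical. The outer loop is the ellipsoid method [13], with approximate separation and primal recovery in the manner of Karmarkar and Karp [14]. Eigenvalues of stochastic matrices were located by Dmitriev and Dynkin [15] and Karpelevich [16]. The link between spectra in a Stolz region and slowly varying powers is familiar from Ritt operators [17]. Landau's function [18] plays a similar role for unary automata [19]. Our hardness proof adapts the prime-cycle encoding of Stockmeyer and Meyer [20], in the graph-coloring form of Fernau and Krebs [21].

When $z_{\max}$ is small and the delay has finite support, we claim no speedup over linear programming.

### D. Notations

Distributions are row vectors and functions are column vectors. We write $\|\cdot\|$ for the maximum norm and for the matrix norm that it induces. Running time means bit operations.

## III. System Model and Problem Formulation

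### A. Protocol

The source $X_t$ takes values in $\mathcal S$, where $|\mathcal S|=n\ge2$. Each action $a$ in the finite set $\mathcal A$ has a transition matrix $P_a$ and a cost vector $C_a\in[0,1]^{\mathcal S}$.

Sample $i$ is taken at slot $S_i$, with $S_0=0$, and arrives at $D_i=S_i+Y_i$. The delays $Y_i$ are i.i.d. positive integers with mean $m$, independent of all other sources of randomness. At $D_i$ the controller chooses an action $A_i$ and a wait
$$Z_i\in\mathcal Z=\{z\in\mathbb Z:0\le z\le z_{\max}\},\qquad z_{\max}\le\infty.$$
Then $S_{i+1}=D_i+Z_i$, and $a_t=A_i$ for $D_i\le t<D_{i+1}$. A given action $A_{-1}$ is held before $D_0$. Policies may be randomized and history dependent, subject to $\mathbb E Z_i<\infty$.

**Problem 1** (Joint Sampling and Decision Making). For $f\in(0,2]$, find
$$h^\star=\inf_\pi J(\pi),\qquad J(\pi)=\limsup_{I\to\infty}\frac{\mathbb E_\pi\sum_{t=D_0}^{D_I-1}C_{a_t}(X_t)}{\mathbb E_\pi[D_I-D_0]},$$
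subject to $\liminf_{I\to\infty}\mathbb E_\pi[S_I]/I\ge1/f$.

This is Problem 2 of [1], the form that QuickBLP addresses. For $f=2$ the constraint is void, and we write $\rho^\star$ for the optimal value.

All data are rational. The delay is either given by a table on $\{1,\dots,Y_{\max}\}$ or is geometric with mean $m$. The *input size* $L$ is the binary length of the data plus $\lceil m\rceil$. In particular, $f$ and a finite $z_{\max}$ are written in binary.

### B. The Lifted MDP and Decision Rules

The lifted state of [1] is $(X_{S_i},Y_i,A_{i-1})$. Suppose it equals $\gamma=(s,y,a)$, and let $b_\gamma$ be row $s$ of $P_a^y$. By the Markov property, $b_\gamma$ is the law of $X_{D_i}$ given the controller's history. Under the decision $(a',z)$, the next sample has law $b_\gamma P_{a'}^z$, and the epoch has mean length and mean cost
$$\tau(z)=z+m,\qquad q(\gamma,a',z)=\mathbb E\sum_{t=0}^{z+Y-1}b_\gamma P_{a'}^tC_{a'}. \tag{1}$$

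The delay can be removed from the state. A *rule* $u$ assigns a decision $(a',z)$ to each delay value $y$ and has finite mean wait. The delay $Y_i$ is independent of $j_i=(X_{S_i},A_{i-1})$ and of the earlier history. Hence every policy can be regarded as choosing a rule before $Y_i$ is revealed.

For $j=(s,a)$, averaging over $y$ gives a cost $q_{j,u}$, a length $\tau_u$ and a law $p_{j,u}$ of the next pair. They satisfy $0\le q_{j,u}\le\tau_u$ and $\tau_u\ge1$.

### C. Assumptions

Put $\bar P_a=\mathbb E[P_a^Y]$. This rational matrix is computable in polynomial time. In the geometric case it equals $P_a(mI-(m-1)P_a)^{-1}$. Draw an edge $(s,a)\to(s',a')$ whenever $(\bar P_aP_{a'}^z)(s,s')>0$ for some $z\in\mathcal Z$.

- **(H1) Communication.** The initial pair $j_0$ lies in a closed, strongly connected set $\mathcal J\subseteq\mathcal S\times\mathcal A$. We write $N=|\mathcal J|$.
- **(H2) Strict feasibility.** We have $\sigma:=f-1/\tau(z_{\max})>0$, where $1/\infty=0$.

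Assumption (H2) is automatic when waiting is unbounded. Assumption (H1) holds with $\mathcal J=\mathcal S\times\mathcal A$ if every $P_a$ is irreducible and aperiodic. It also holds if the source MDP is communicating and all diagonal entries are positive.

**Remark 1.** In the finite setting of [1], a weakly communicating lifted MDP is covered from every initial state. Under any policy, its closed class is entered after a bounded expected number of epochs, and these do not affect the averages. This includes the unichain case.

The *base policy* chooses uniformly among the constant rules $(a',z)$ with $z\le\min\{z_{\max},n-1\}$. It is irreducible on $\mathcal J$, because shortest paths in the graph of $P_{a'}$ have length below $n$. Let $x_0(j,u)$ be its long-run number of uses of $(j,u)$ per slot. Let $\omega$ be the smallest positive value of $\sum_ux_0(j,u)p_{j,u}(j')$ over $j,j'\in\mathcal J$. Both $x_0$ and $\omega$ are computable in time polynomial in $L$, and neither depends on the costs.

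## IV. Optimal Sampling by Value Iteration: Two Limitations

For $0<\kappa<1$ and a reference state $\gamma^{\mathrm r}$, OnePDSI is the iteration $\rho_{K+1}=(\mathsf TW_K)(\gamma^{\mathrm r})$, $W_{K+1}=\mathsf TW_K-\rho_{K+1}$, where
$$(\mathsf TW)(\gamma)=W(\gamma)+\min_{a',z}\frac{q(\gamma,a',z)+\kappa m\big(\mathbb E[W(\gamma')\mid\gamma,a',z]-W(\gamma)\big)}{\tau(z)}. \tag{2}$$

**Theorem 1** (Limitations of OnePDSI).

(i) If $|\mathcal A|\ge2$, the lifted MDP is not unichain.

(ii) Let $\mathcal S=\mathcal A=\{0,1\}$, $Y\equiv1$ and $z_{\max}<\infty$. There are matrices $P_0,P_1$, with all entries at least $1/4$, that have the following property. For every $\kappa$, $\gamma^{\mathrm r}$ and $K\ge1$, some cost function with values in $[0,1]$ makes OnePDSI, started from $W_0=0$, satisfy
$$\rho_K-\rho^\star=\frac1{4(K+z_{\max})}.$$

*Proof.* See Appendix A. ∎

By part (i), the condition in [1, Theorem 1] is not sufficient for the unichain property. By part (ii), no bound $MR^{-K}$ with constants independent of the costs holds for OnePDSI, even on a source that mixes in one step.

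## V. Optimal Waiting Without Enumeration: A Piecewise Polynomial Approach

### A. The Oscillation Index

For $B\ge1$, define the Stolz region
$$\Omega_B=\{\mu\in\mathbb C:|1-\mu|\le B(1-|\mu|)\}.$$
It is a convex subset of the closed unit disc and contains $1$.

**Definition 1.** A pair $(p,B)$ of positive integers is *admissible* for a stochastic matrix $P$ if all eigenvalues of $P^p$ lie in $\Omega_B$. The *oscillation index* $\Lambda(P)$ is the least value of $pB$ over admissible pairs. For a source, $\Lambda=\max_a\Lambda(P_a)$.

An eigenvalue close to $1$ makes mixing slow, but it need not make the index large.

**Theorem 2** (Bounds on the Index). Let $P$ be an $n\times n$ stochastic matrix, with $n\ge2$.

(i) If $P$ has real spectrum, as a reversible matrix does, then $\Lambda(P)\le2$.

(ii) If all diagonal entries are at least $\alpha>0$, then $\Lambda(P)\le\lceil n/(2\alpha)\rceil$. In particular, a lazy matrix ($\alpha=1/2$) has $\Lambda(P)\le n$.

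(iii) If $P$ is the exponential of a Markov generator, then $\Lambda(P)\le\lceil n/2\rceil$.

(iv) In every case, $\Lambda(P)\le\exp(O(\sqrt{n\log n}))$, with an absolute implied constant.

*Proof.* See Appendix B. ∎

Permutation matrices of maximal order show that the exponent in (iv) has the right order of growth [18].

### B. Polynomial Approximation of Matrix Powers

**Lemma 1** (Polynomial Windows). Let $Q$ be an $n\times n$ stochastic matrix with spectrum in $\Omega_B$. For integers $t\ge1$, $d\ge0$ and $0\le h\le t/(2B)$,
$$\Big\|Q^{t+h}-\sum_{k=0}^d\binom hkQ^t(Q-I)^k\Big\|\le e^2(2t)^n2^{-d}. \tag{3}$$

*Proof.* See Appendix C. ∎

The sum in (3) is a polynomial of degree at most $d$ in $h$. The degree needed is logarithmic in $t$ and in the inverse error, while the window has length proportional to $t$. The matrix $Q$ need not be diagonalizable.

### C. A Fast Bellman Minimization

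For $w\in\mathbb R^{\mathcal J}$, a sampling price $\theta$ and a Dinkelbach parameter $\lambda$, define the Bellman residual
$$G_{j,u}(w,\theta,\lambda)=q_{j,u}+\theta-\lambda\tau_u+p_{j,u}w-w(j). \tag{4}$$

The eigenvalue $1$ of a stochastic matrix is semisimple. Gaussian elimination therefore gives rational vectors $g_a,h_a$ with
$$P_ag_a=g_a,\qquad C_a=g_a+(I-P_a)h_a.$$
Extend $w$ by zero outside $\mathcal J$. Telescoping the sum in (1) shows that, for $j=(s,a)$, the residual (4) is the average over $y$ of
$$\varphi_{\gamma,a'}(z)=(b_\gamma g_{a'}-\lambda)\tau(z)+\Big[\theta-w(j)+b_\gamma h_{a'}+b_\gamma P_{a'}^z\big(w(\cdot,a')-\bar P_{a'}h_{a'}\big)\Big], \tag{5}$$
where $\gamma=(s,y,a)$ and $(a',z)=u(y)$.

**Lemma 2** (Fast Minimization). Given rational $w,\theta,\lambda$, a rational $\varepsilon>0$ and an integer $\bar z\in\mathcal Z$, one can find a pair $(j,u)$ that minimizes (4) within $\varepsilon$ over $j\in\mathcal J$ and all rules with waits at most $\bar z$. The time is polynomial in $L$, the binary length of these inputs and $\min\{\Lambda,\bar z+1\}$.

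The rule is a table of polynomial size and is constant for delays beyond the table. In polynomial time one can compute $\tau_u$ exactly, and $q_{j,u}$ and $p_{j,u}$ to any given number of bits.

*Proof.* See Appendix D. ∎

## VI. Optimal Sampling With Rate Constraint: A One-Layer Cutting-Plane Solution

### A. Certificates

Let the target accuracy $\delta\le1/2$ be a power of $1/2$. Set
$$\varepsilon=\frac\delta{10},\quad f'=f-\varepsilon\sigma,\quad\beta=\frac{\varepsilon\sigma}3,\quad H=\Big\lceil\frac{16N}{\beta^2\omega}\Big\rceil,\quad H_1=3H+2\max_a\|h_a\|. \tag{6}$$
Let $\bar z=z_{\max}$ if this is finite, and $\bar z=\lceil2H_1/\varepsilon\rceil$ otherwise. Let
$$\mathcal B=\{(w,\theta):\|w\|\le H,\ 0\le\theta\le H\}.$$

**Lemma 3** (Lower Bound on $h^\star$). Assume (H1) and (H2), and let $(w,\theta)\in\mathcal B$. Suppose $G_{j,u}(w,\theta,\lambda)\ge0$ for all $j\in\mathcal J$ and all rules with waits at most $\bar z$. Then $\lambda-\theta f'\le h^\star+3\varepsilon$.

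*Proof.* See Appendix E. ∎

We therefore maximize $\rho=\lambda-\theta f'$. In this variable, $G_{j,u}=\tau_u(\psi_{j,u}-\rho)$, where
$$\psi_{j,u}(w,\theta)=\frac{q_{j,u}+\theta+p_{j,u}w-w(j)}{\tau_u}-\theta f'. \tag{7}$$

### B. The Algorithm

We use the following form of the central-cut ellipsoid method [13, Theorem 3.2.1 and its proof].

**Fact 1.** Let $d\ge2$, $H\ge1$ and $0<r<1$. There is a deterministic procedure that proposes rational points of $\mathbb R^d$. After each proposal it receives a closed rational half-space whose boundary contains that point. After $K=O(d^2\log(dH/r))$ steps, no cube of side $r$ in $[-H,H]^d$ lies in all the half-spaces received. The points have length polynomial in $K$. The running time is polynomial in $K$ and in the lengths of the half-spaces.

**Algorithm 1.** Start with $\hat\rho=0$ and an empty list. Run the procedure of Fact 1 with $d=N+2$ and $r=\varepsilon/12$. Answer each proposal $(w,\theta,\rho)$ as follows.

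1. If it lies outside $\mathcal B\times[0,2]$, return a coordinate half-space through it that contains this box.
2. Otherwise apply Lemma 2 with $\lambda=\rho+\theta f'$ to obtain $(j,u)$. Compute a rational affine function $\tilde\psi$ that is within $\varepsilon/\tau(\bar z)$ of $\psi_{j,u}$ on $\mathcal B$.
   - (a) If $\tilde\psi(w,\theta)<\rho$, add $(j,u,\tilde\psi)$ to the list. Return the half-space on which $\tilde\psi-\rho$ is at least its present value.
   - (b) If $\tilde\psi(w,\theta)\ge\rho$, set $\hat\rho\leftarrow\max\{\hat\rho,\rho\}$. Return the half-space on which $\rho$ is at least its present value.

Let $(j_k,u_k,\tilde\psi_k)$ be the final list. Solve one LP for convex weights $c_k$ that minimize $\max_{\mathcal B}\sum_kc_k\tilde\psi_k$. Put
$$x(j,u)=\sum_{k:(j_k,u_k)=(j,u)}\frac{c_k}{\tau_u},\qquad\hat x=x+\beta x_0. \tag{8}$$
Output $\hat\rho$ and the following policy $\pi$. In the lifted state $(s,y,a)$, draw a rule $u$ with probability proportional to $\hat x((s,a),u)$, and take the decision $u(y)$.

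### C. Convergence and Complexity

**Theorem 3** (Main Result). Assume (H1) and (H2), let $z_{\max}\le\infty$, and let the delay be finitely supported or geometric.

(i) The stationary policy $\pi$ returned by Algorithm 1 satisfies the sampling constraint, and
$$\hat\rho-\delta/2\le h^\star\le J(\pi)\le\hat\rho+\delta/2.$$

(ii) The number of iterations is at most $cN^2\log(M/\delta)$, where $c$ is an absolute constant and $M=4N/(\sigma\omega)$. Thus a run of $K$ iterations ends with
$$J(\pi)-h^\star\le MR^{-K},\qquad R=\exp\Big(\frac1{c\,|\mathcal S|^2|\mathcal A|^2}\Big).$$

(iii) The total running time is polynomial in $L$, $\log(1/\delta)$ and $\min\{\Lambda,z_{\max}+1\}$.

*Proof.* See Appendix F. ∎

Theorems 2 and 3 together give the following.

**Corollary 1** (Polynomial Complexity). Under the assumptions of Theorem 3, a feasible $\delta$-optimal policy can be computed in time
$$\exp\big(O(\sqrt{n\log n})\big)\cdot\mathrm{poly}(L,\log(1/\delta)).$$
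The time is $\mathrm{poly}(L,\log(1/\delta))$ if $n$ is fixed, or if each $P_a$ is lazy, has real spectrum or is the exponential of a generator.

In these bounds, a finite $z_{\max}$, the inverse frequency $1/f$ and the inverses of small transition probabilities enter only through their binary lengths.

### D. Hardness for General Sources

**Theorem 4** (Hardness). Consider instances satisfying (H1) and (H2), with two actions, unit delay, costs in $\{0,1\}$ and $z_{\max}=\infty$.

(i) There is a constant $\delta_0>0$ such that approximating $h^\star$ within $\delta_0$ is NP-hard.

(ii) Under the Exponential Time Hypothesis, for no $\eta>0$ can $h^\star$ be approximated within $\delta$ in time $\exp(O(n^{1/3-\eta}))\cdot\mathrm{poly}(L,1/\delta)$.

*Proof.* See Appendix G. ∎

## VII. Conclusion and Future Directions

For communicating AR-MDPs with a strictly feasible constraint and finitely supported or geometric delay, worst-case exponential convergence is attainable without a bound on the waiting time. The running time is governed by the oscillation index of the source and needs no bound on its mixing time. It is polynomial for lazy, reversible and slotted continuous-time sources, and subexponential in the number of states in general.

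**Future directions.** Corollary 1 and Theorem 4 leave a gap between the exponents $1/2$ and $1/3$. Our results concern approximation to any accuracy, and they do not give an exact optimum. We have not optimized the polynomial bounds or tested the algorithm numerically. General multichain models and continuous state spaces are not covered.

## Appendix A: Proof of Theorem 1

**Part (i).** Under the stationary policy $A_i=A_{i-1}$, $Z_i=0$, the set of lifted states with any given last coordinate is closed. The chain therefore has at least $|\mathcal A|$ recurrent classes.

**Part (ii).** Let both rows of $P_a$ put mass $3/4$ on state $a$. By symmetry, we may assume that $\gamma^{\mathrm r}$ has last coordinate $1$. Set
$$\eta=\frac1{4(K+z_{\max})},\qquad C_a(s)=\tfrac12\mathbf 1\{s\ne a\}+\eta a.$$
By (1),
$$q((s,1,a),a',z)=(z+1)(\tfrac18+\eta a')+\tfrac14\mathbf 1\{a\ne a'\},$$
so $\rho^\star=1/8$. The iterates depend only on $a$. Write $d_k=W_k(1)-W_k(0)$.

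Suppose $d_k=k\eta$ with $k<K$. For $a=0$, the minimum in (2) is $1/8$. For $a=1$, keeping the action gives $1/8+\eta$, while switching gives
$$\frac18+\frac{1/4-\kappa d_k}{z+1}\ge\frac18+\frac{(z_{\max}+1)\eta}{z+1}\ge\frac18+\eta.$$
Hence $d_{k+1}=(k+1)\eta$. Since $W_k(\gamma^{\mathrm r})=0$, we also have $\rho_{k+1}=1/8+\eta$. Induction from $d_0=0$ completes the proof. ∎

## Appendix B: Proof of Theorem 2

We use the theorem of Dmitriev and Dynkin [15] (see also [22]). For $n\ge2$, every eigenvalue $\mu$ of an $n\times n$ stochastic matrix satisfies $|\operatorname{Im}\mu|\le\cot(\pi/n)(1-\operatorname{Re}\mu)$. Since $\sin(\pi/n)\ge2/n$, it follows that
$$|1-\mu|\le\frac n2(1-\operatorname{Re}\mu). \tag{9}$$
For $|\mu|\le1$ we also have
$$2(1-|\mu|)\ge1-|\mu|^2=2(1-\operatorname{Re}\mu)-|1-\mu|^2. \tag{10}$$

### A. Parts (i) to (iii)

For (i), the spectrum of $P^2$ lies in $[0,1]\subseteq\Omega_1$.

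For (ii), Gershgorin's theorem gives $|\mu-\alpha|\le1-\alpha$. This is equivalent to $|1-\mu|^2\le2(1-\alpha)(1-\operatorname{Re}\mu)$. By (10) and (9),
$$1-|\mu|\ge\alpha(1-\operatorname{Re}\mu)\ge\frac{2\alpha}n|1-\mu|.$$

For (iii), let $P=e^F$ with $F$ a generator, and let $-\xi$ be an eigenvalue of $F$. For small $t>0$ the matrix $I+tF$ is stochastic, so (9) gives $|\xi|\le(n/2)\operatorname{Re}\xi$. Thus
$$|1-e^{-\xi}|\le|\xi|\int_0^1e^{-t\operatorname{Re}\xi}\,dt\le\frac n2\big(1-|e^{-\xi}|\big).$$

### B. Part (iv)

By (9) and (10), every eigenvalue $\nu$ of an $n\times n$ stochastic matrix satisfies
$$|1-\nu|\le2/n\quad\Longrightarrow\quad\nu\in\Omega_n. \tag{11}$$
Each $\Omega_B$ is closed under taking powers, because for $\nu\in\Omega_B$,
$$|1-\nu^k|\le|1-\nu|\sum_{i<k}|\nu|^i\le B(1-|\nu|^k). \tag{12}$$
Put $\eta=10^{-3}n^{-11}$. Call an eigenvalue $\mu$ of $P$ *slow* if $|\mu|\ge1-\eta$.

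**Step 1: a slow eigenvalue is close to a root of unity.** Let $Pv=\mu v$, normalized so that $\|v\|=v(s_0)=1$. Run the chain with matrix $P$ from $s_0$. Then $\mathbb Ev(X_t)=\mu^t$, so
$$\mathbb E|v(X_t)-\mu^t|^2\le1-|\mu|^{2t}\le2t\eta. \tag{13}$$
For each $t\in\{0,\dots,n\}$, some coordinate of $v$ is therefore within $\sqrt{2n\eta}$ of $\mu^t$. Two values of $t$ share a coordinate. As $|\mu|^n\ge3/4$, there is $k\in\{1,\dots,n\}$ with $|1-\mu^k|\le4\sqrt{n\eta}$.

Let $\xi$ be the principal logarithm of $\mu^k$. Then $|\xi|\le8\sqrt{n\eta}$ and $\operatorname{Re}\xi\le0$. The number $\zeta_\mu=\mu e^{-\xi/k}$ is a root of unity whose order $k_\mu$ divides $k$. Since $|e^x-1|\le|x|$ when $\operatorname{Re}x\le0$, we obtain
$$|\mu-\zeta_\mu|\le8\sqrt{n\eta},\qquad|1-\mu^{k_\mu}|\le8\sqrt{n\eta}\le2/n. \tag{14}$$
Applying (11) to $P^{k_\mu}$ gives $\mu^{k_\mu}\in\Omega_n$.

Let $p$ be the least common multiple of the orders $k_\mu$. By (12), $\mu^p\in\Omega_n$ for every slow $\mu$. Every other eigenvalue satisfies $|1-\mu^p|\le2\le(2/\eta)(1-|\mu|^p)$. Hence $(p,2000n^{11})$ is admissible. It remains to bound $p$.

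**Step 2: there are few such roots.** Let $\mathcal U$ be the union of the cyclic groups generated by the $\zeta_\mu$. We claim that $|\mathcal U|\le n$.

Take $\zeta=\zeta_\mu^k\in\mathcal U$ with $1\le k\le n$. With $v$ and $s_0$ as in Step 1, define $y_\zeta(t)=\mathbb E[v(X_t)^k]$. The map $x\mapsto x^k$ is $k$-Lipschitz on the unit disc. So, for $0\le t<n^3$, (13) and (14) give
$$|y_\zeta(t)-\zeta^t|\le n\big(\sqrt{2t\eta}+8t\sqrt{n\eta}\big)\le9n^{9/2}\sqrt\eta<\frac1{2(n+1)}. \tag{15}$$

Each $y_\zeta(t)$ is a coordinate of $P^t$ applied to a fixed vector. By Cayley–Hamilton, all these sequences satisfy the same linear recurrence of order $n$, so they lie in a space of dimension $n$.

Suppose $\mathcal U$ contains distinct elements $\zeta_0,\dots,\zeta_n$. After reordering, there is a relation $\sum_ic_iy_{\zeta_i}=0$ with $c_0=1$ and $|c_i|\le1$. By (15),
$$\Big|\sum_{i=0}^nc_i(\zeta_i/\zeta_0)^t\Big|<\frac12\qquad(0\le t<n^3). \tag{16}$$
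For $i\ge1$, the ratio $\zeta_i/\zeta_0$ is a nontrivial root of unity of order at most $n^2$. Hence $|1-\zeta_i/\zeta_0|\ge4/n^2$, and the average of $(\zeta_i/\zeta_0)^t$ over $0\le t<n^3$ has modulus at most $1/(2n)$. The average of the sum in (16) then has modulus at least $1/2$, a contradiction.

**Step 3: the bound on $p$.** Write $p=r_1\cdots r_l$ as a product of powers of distinct primes. Each $r_i$ divides some $k_\mu$, so $\mathcal U$ contains all $r_i$-th roots of unity. These groups meet only in $1$. Step 2 gives $\sum_i(r_i-1)\le n-1$, and hence $\sum_ir_i\le2n$.

Thus $p$ is the order of a permutation of $2n$ letters. By Landau's theorem [18], the largest order of a permutation of $k$ letters is $\exp((1+o(1))\sqrt{k\log k})$. This proves (iv). ∎

## Appendix C: Proof of Lemma 1

The matrix inside the norm in (3) is $F(Q)$, where
$$F(\xi)=\xi^t\sum_{d<k\le h}\binom hk(\xi-1)^k.$$
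Take $\mu\in\Omega_B$, put $x=1-|\mu|$, and let $|\xi-\mu|=1/t$. Then $|\xi|^t\le e^{1-xt}$ and $|\xi-1|\le Bx+1/t$. Since $2h\le t/B$,
$$|F(\xi)|\le|\xi|^t\,2^{-d}(1+2|\xi-1|)^h\le2^{-d}e^{1-xt}e^{xt+1}=e^22^{-d}.$$
Cauchy's estimate gives $|F^{(k)}|/k!\le e^22^{-d}t^k$ throughout $\Omega_B$.

Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $Q$, with algebraic multiplicity. Newton interpolation and Cayley–Hamilton give
$$F(Q)=\sum_{k=0}^{n-1}F[\mu_1,\dots,\mu_{k+1}]\prod_{i=1}^k(Q-\mu_iI).$$
By the Hermite–Genocchi formula, the divided difference is an average of $F^{(k)}/k!$ over the convex hull of its nodes. This hull lies in $\Omega_B$. Also $\|Q-\mu_iI\|\le2$. Therefore
$$\|F(Q)\|\le e^22^{-d}\sum_{k<n}(2t)^k\le e^22^{-d}(2t)^n.\qquad∎$$

## Appendix D: Proof of Lemma 2

**Matrix powers.** A power $P^z$ of a rational stochastic matrix can be computed within $2^{-k}$ in time polynomial in $k$, $\log(z+2)$ and the length of $P$. To do so, use repeated squaring and round every product to a stochastic matrix with dyadic entries. Errors add under multiplication of stochastic matrices, so the final error is $O(z)$ times the error of one rounding.

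**Admissible pairs.** For each $P_a$, test the pairs $(p,B)$ in increasing order of $pB$. Failure of admissibility is an existential sentence in the four real variables $\operatorname{Re}\mu$, $\operatorname{Im}\mu$, $|\mu|$ and $|1-\mu|$. Its degrees are at most $n$, and its coefficients have length polynomial in $L$, $p$ and $\log B$. With a fixed number of variables, such sentences are decidable in polynomial time [23].

If $pB$ exceeds $\bar z+1$ before a pair is found, we evaluate (5) at every $z\le\bar z$ for this action. Otherwise we proceed as follows.

**One lifted state and one action.** Fix $\gamma$ and $a'$, and write $P=P_{a'}$ and $Q=P^p$. By (5),
$$\varphi_{\gamma,a'}(z)=\alpha_0+\alpha_1z+b_\gamma P^zv,$$
where $\alpha_0,\alpha_1,b_\gamma,v$ are rational. Their lengths are polynomial in the input and in the delay coordinate $y$ of $\gamma$.

Define $t_0=0$ and $t_{i+1}=t_i+\lfloor t_i/(2B)\rfloor+1$. Every integer $z\ge0$ can be written uniquely as
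$$z=r+p(t_i+h),\qquad0\le r<p,\quad0\le h\le t_i/(2B).$$
Call the pair $(r,i)$ a *window*. Since $t_1=1$ and $t_{i+1}\ge(1+1/(2B))t_i$, only $O(pB\log(\bar z+2))$ windows meet $[0,\bar z]$.

On each of these windows, replace $b_\gamma P^zv$ by
$$\sum_{k=0}^d\binom hk\,b_\gamma P^rQ^{t_i}(Q-I)^kv. \tag{17}$$
This is exact for $i=0$. For $i\ge1$, Lemma 1 makes the error at most $\varepsilon/8$ with
$$d=O\big(n\log(\bar z+2)+\log(2+\|v\|/\varepsilon)\big).$$
Since $\binom hk\le(\bar z+1)^d$, polynomially many bits of each coefficient in (17) suffice for a further error of at most $\varepsilon/8$. The coefficients are computed by expanding $(Q-I)^k$ and approximating powers of $P$.

We now have a rational polynomial in $h$ that is within $\varepsilon/4$ of $\varphi_{\gamma,a'}$ on the part of the window with $z\le\bar z$. Its minimum over these integers is attained at an endpoint or next to a real root of its derivative. Sturm sequences and bisection locate these candidates in polynomial time. Taking the best candidate over all windows and actions gives a decision within $\varepsilon/2$ of the best one at $\gamma$.

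**Averaging over delays.** The minimization over rules separates over $y$. For a tabulated delay, treat every $y$ in the support as above.

For a geometric delay, note that
$$|\varphi_{\gamma,a'}(z)|\le V:=(1+|\lambda|)\tau(\bar z)+|\theta|+2\|w\|$$
for every $y$ and every $z\le\bar z$. Treat the values $y\le m\log(2+8V/\varepsilon)+1$ as above, and use a fixed decision for larger $y$. Since $\Pr(Y>y)\le e^{-y/m}$, this loses at most $\varepsilon/4$.

Finally, evaluate the resulting residual for each $j$ within $\varepsilon/8$ and choose the smallest. The total loss is at most $\varepsilon$. The same power computations and tail bound give the last assertion of the lemma. ∎

## Appendix E: Proof of Lemma 3

Put $\lambda'=\lambda-2\varepsilon$. We first show that
$$G_{j,u}(w,\theta,\lambda')\ge0\quad\text{for all }j\in\mathcal J\text{ and all rules }u. \tag{18}$$
This is immediate if $z_{\max}<\infty$, so suppose that $z_{\max}=\infty$.

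The bracket in (5) has modulus at most $H_1$. Apply the hypothesis at $(s,a)\in\mathcal J$ to the constant rule $(a,\bar z)$. Since $P_a^yg_a=g_a$, we obtain
$$g_a(s)\ge\lambda-H_1/\tau(\bar z)\ge\lambda-\varepsilon.$$
Now let $\gamma=(s,y,a)$, with $(s,a)\in\mathcal J$ and $y$ in the support of $Y$. If $b_\gamma(s')>0$, then $(s',a')\in\mathcal J$ for every $a'$, by closedness under the wait $z=0$. Therefore $b_\gamma g_{a'}-\lambda'\ge\varepsilon$.

At the parameter $\lambda'$, formula (5) now gives
$$\varphi_{\gamma,a'}(z)-\varphi_{\gamma,a'}(0)\ge\varepsilon z-2H_1>0\qquad(z>\bar z).$$
Replacing every wait above $\bar z$ by $0$ can thus only lower the residual. This proves (18).

Consider any policy. Let $Q_I$ and $T_I$ be the expected cost and length of its first $I$ epochs, so that $T_I=\mathbb ES_I\ge I$. Summing (18) along the process gives
$$Q_I+\theta I+2H\ge\lambda'T_I. \tag{19}$$
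A feasible policy has $\limsup_I I/T_I\le f$. Hence $\lambda'-\theta f\le h^\star$.

For a policy with constant wait $z\in\mathcal Z$, (19) gives $\lambda'-\theta/\tau(z)\le1$. Taking the supremum over $z$ yields $\lambda'-\theta(f-\sigma)\le1$. Combine the two bounds with weights $1-\varepsilon$ and $\varepsilon$. The result is $\lambda'-\theta f'\le h^\star+\varepsilon$, as required. ∎

## Appendix F: Proof of Theorem 3

By (H2) a feasible policy exists, so $0\le h^\star\le1$.

### A. The Lower Bound

Suppose step 2(b) is reached. The pair returned by Lemma 2 has $\psi_{j,u}\ge\rho-\varepsilon/\tau(\bar z)$, so its residual is at least $-\varepsilon$. All rules with waits at most $\bar z$ therefore have residual at least $-2\varepsilon$.

Since $\tau_u\ge1$, Lemma 3 applies at $\lambda-2\varepsilon$ and gives $\rho\le h^\star+5\varepsilon$. Hence, throughout the run,
$$0\le\hat\rho\le h^\star+5\varepsilon. \tag{20}$$

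### B. The Stored Rules Suffice

We claim that at termination the list is nonempty and
$$\min_k\tilde\psi_k(w,\theta)\le\hat\rho+2\varepsilon\qquad\text{for all }(w,\theta)\in\mathcal B. \tag{21}$$
Suppose instead that every $\tilde\psi_k$ exceeds $\hat\rho+2\varepsilon$ at some point of $\mathcal B$. Shrink $\mathcal B$ toward that point by the factor $\varepsilon/(12H)$, and call the result $\mathcal B'$. By (7), $|\tilde\psi_k|\le6H$ on $\mathcal B$. Thus every $\tilde\psi_k$ is at least $\hat\rho+\varepsilon$ on $\mathcal B'$.

The box $\mathcal B'\times[\hat\rho,\hat\rho+\varepsilon]$ lies in $\mathcal B\times[0,2]$ and in every half-space returned. It contains a cube of side $\varepsilon/12$, contrary to Fact 1. This proves (21).

By the minimax theorem, the weights computed by the algorithm satisfy
$$\max_{\mathcal B}\sum_kc_k\psi_{j_k,u_k}\le\hat\rho+3\varepsilon.$$
By (8), $\sum x(j,u)\tau_u=1$. Define the imbalance of $x$ by
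$$\Delta(j')=\sum_{j,u}x(j,u)p_{j,u}(j')-\sum_ux(j',u).$$
Evaluating the maximum over $\mathcal B$ by means of (7) gives
$$\sum x(j,u)q_{j,u}+H\Big(\sum x(j,u)-f'\Big)^++H\|\Delta\|_1\le\hat\rho+3\varepsilon\le2.$$
All three terms are nonnegative, so
$$\sum x(j,u)q_{j,u}\le\hat\rho+3\varepsilon,\qquad\sum x(j,u)\le f'+\frac2H,\qquad\|\Delta\|_1\le\frac2H. \tag{22}$$

### C. Performance of the Policy

Let $P_\pi$ be the transition matrix of $\pi$ on $\mathcal J$, and put $\nu(j)=\sum_u\hat x(j,u)$. Since $\hat x\ge\beta x_0$, the matrix $P_\pi$ is irreducible. Since $x_0$ is exactly stationary,
$$\nu P_\pi-\nu=\Delta,\qquad\sum\hat x(j,u)\tau_u=1+\beta\le2.$$

Let $k_{j,u}$ be either $q_{j,u}$ or the constant $1$. In both cases $0\le k_{j,u}\le\tau_u$. Let $\bar k\in[0,1]$ be its long-run average per slot under $\pi$. By irreducibility, the Poisson equation
$$((I-P_\pi)U)(j)=\sum_u\pi(u\mid j)\,(k_{j,u}-\bar k\tau_u) \tag{23}$$
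has a solution with $\min U=0$. Put $V=\max U$.

To bound $V$, expand the square:
$$\sum_{j,j'}\nu(j)P_\pi(j,j')\big(U(j)-U(j')\big)^2=2\sum_j\nu(j)U(j)\,((I-P_\pi)U)(j)+\sum_j\Delta(j)U(j)^2.$$
By (22), (23) and $|k_{j,u}-\bar k\tau_u|\le\tau_u$, the right side is at most $4V+2V^2/H$.

The base policy has a simple path of fewer than $N$ edges from a maximizer of $U$ to a minimizer. Each edge has weight at least $\beta\omega$ on the left side. By Cauchy–Schwarz, the left side is at least $\beta\omega V^2/N$.

By (6), $2/H\le\beta\omega/(2N)$. It follows that
$$V\le\frac{8N}{\beta\omega},\qquad|\Delta U|\le\frac{2V}H\le\beta.$$
Multiplying (23) by $\nu$ now gives
$$\bar k\le(1+\beta)\bar k=\sum\hat x(j,u)k_{j,u}+\Delta U\le\sum x(j,u)k_{j,u}+2\beta. \tag{24}$$

Take $k\equiv1$. By (22) and (24), the sampling frequency of $\pi$ is at most
$$f'+2/H+2\beta\le f'+3\beta=f,$$
so $\pi$ is feasible. Taking $k=q$ gives
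$$J(\pi)\le\hat\rho+3\varepsilon+2\beta\le\hat\rho+5\varepsilon.$$
Together with (20) and $\delta=10\varepsilon$, this proves (i).

### D. Iterations and Running Time

Since $\sigma\le2$ and $\omega\le1$, we have $M\ge2$, and each of $N$, $1/\sigma$ and $1/\omega$ is at most $M$. By (6), $\log(NH/\varepsilon)=O(\log(M/\delta))$. Fact 1 therefore gives $K\le cN^2\log(M/\delta)$. As $N\le|\mathcal S||\mathcal A|$, this implies $\delta\le MR^{-K}$ and proves (ii).

The numbers $\sigma$ and $\omega$ and the vectors $g_a,h_a$ have length polynomial in $L$. Thus $K$, $\log H$, $\log(\bar z+2)$ and the lengths of all proposals are polynomial in $L$ and $\log(1/\delta)$. Each iteration makes at most one call to Lemma 2. The final minimization is an LP of polynomial size, because the maximum of an affine function over a box separates by coordinate. This proves (iii). ∎

## Appendix G: Proof of Theorem 4

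Take a graph with $v$ vertices and $\ell\ge1$ edges, and an integer $k\ge1$. We construct an instance that separates two cases:

- the graph is 3-colorable;
- every 3-coloring leaves at least a fraction $1/k$ of the edges monochromatic.

### A. Construction

Let $p_1,\dots,p_v$ be the first $v$ odd primes and let $T=p_1\cdots p_v$. An integer $z$ encodes the coloring $i\mapsto(z\bmod p_i)\bmod3$. By the Chinese remainder theorem, every coloring is encoded by some $z<T$.

For each edge $e=\{i,i'\}$, the source has states $(e,t)$ with $t\in\mathbb Z/p_ip_{i'}\mathbb Z$. Call $(e,t)$ *proper* if $t$ gives the two ends of $e$ different colors. There are two further states, *good* and *idle*. The cost is $0$ in the good state and $1$ elsewhere. The actions are as follows.

- Action $0$ moves $(e,t)$ to $(e,t+1)$. It moves the good and idle states to $(e,0)$ for a uniformly random edge $e$.
- Action $1$ moves proper states to good and the other states $(e,t)$ to idle. It leaves idle fixed. From good, it moves to idle with probability $1/T$ and otherwise stays.

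Let $Y\equiv1$, $z_{\max}=\infty$, $c=4k+2$ and $f=1/(cT)$. The source MDP is communicating. With unit delay and zero wait, $(s,a)\to(s',a')$ is an edge whenever $P_a(s,s')>0$. Hence (H1) holds with $\mathcal J=\mathcal S\times\mathcal A$. The instance has size polynomial in $v$, $\ell$ and $\log k$, and $n=O(\ell v^2\log^2v)$.

### B. The Colorable Case

Let $z<T$ encode a proper coloring. Alternate the decisions $(0,z)$ and $(1,2cT-z-2)$. A round has $2cT$ slots and two samples, so this policy is feasible.

In each round after the first, the action-$0$ epoch leaves the source in a proper state $(e,z)$. The source then enters the good state, with at least $cT$ slots of action $1$ remaining. Its expected time there is at least $T(1-e^{-c})\ge T(1-1/c)$. Therefore
$$1-h^\star\ge\frac{1-1/c}{2c}. \tag{25}$$

### C. The Noncolorable Case

Fix a feasible policy. Call epoch $i$ an *opening* if $A_{i-1}=1$ and $A_i=0$. An opening starts in the good or idle state. Thus $X_{D_{i+1}}=(e,Z_i)$, where $e$ is uniform and is drawn after $Z_i$ has been chosen. Call the opening *lucky* if this state is proper. Its conditional probability of being lucky is at most $1-1/k$.

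Among the first $I$ epochs, let $O$ count the openings, $U$ the lucky openings and $E$ the entries into the good state. An entry can occur only at the start of an action-$1$ epoch that follows a run of action-$0$ epochs. Except possibly for the first entry, this run begins with an opening. If that opening is unlucky, the run must contain a second epoch. Hence
$$O\ge E-1,\qquad I\ge O+E+(E-1-U).$$
Since $\mathbb EU\le(1-1/k)\,\mathbb EO$, taking expectations gives $I\ge(2+1/k)\,\mathbb EE-2$.

Each stay in the good state has conditional mean at most $T$. The expected time there during these epochs is therefore at most $T(\mathbb EE+1)$. Divide by the expected total length and use the sampling constraint. This yields
$$1-h^\star\le\frac{Tf}{2+1/k}=\frac{1-2/c}{2c}. \tag{26}$$

### D. Completion of the Proof

The bounds (25) and (26) differ by $1/(2c^2)$. An approximation of $h^\star$ within $1/(5c^2)$ thus separates the two cases. Petrank [24] proved that separating them is NP-hard for some constant $k$. This gives (i).

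For (ii), take $k=\ell$, so that every graph falls into one of the two cases. Under the Exponential Time Hypothesis, 3-colorability cannot be decided in time $2^{o(v+\ell)}$ [25]. Since $n=O((v+\ell)^3\log^2(v+\ell))$, an algorithm as in (ii) would decide it within that time. ∎

## References

[1] A. Li, S. Wu, G. C. F. Lee, and S. Sun, "From freshness to effectiveness: Goal-oriented sampling for remote decision making," arXiv:2504.19507.

[2] A. Li *et al.*, "Sampling to achieve the goal: An age-aware remote Markov decision process," in *Proc. IEEE ITW*, 2024.

[3] Y. Sun, E. Uysal-Biyikoglu, R. D. Yates, C. E. Koksal, and N. B. Shroff, "Update or wait: How to keep your data fresh," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[4] Y. Huang and Q. Zhu, "Self-triggered Markov decision processes," arXiv:2102.08571, 2021.

[5] C. Reisinger and J. Tam, "Markov decision processes with observation costs: Framework and computation with a penalty scheme," *Math. Oper. Res.*, vol. 50, 2025.

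[6] K. Chatterjee and L. Doyen, "Stochastic processes with expected stopping time," in *Proc. LICS*, 2021.

[7] P. J. Schweitzer, "Iterative solution of the functional equations of undiscounted Markov renewal programming," *J. Math. Anal. Appl.*, vol. 34, 1971.

[8] P. J. Schweitzer and A. Federgruen, "Geometric convergence of value-iteration in multichain Markov decision problems," *Adv. Appl. Probab.*, vol. 11, 1979.

[9] M. Zurek and Y. Chen, "Optimal model-free learning in average-reward MDPs via Bellman sharpness," arXiv:2612.02786, 2026.

[10] J. Lee and E. K. Ryu, "Optimal non-asymptotic rates of value iteration for average-reward Markov decision processes," in *Proc. ICLR*, 2025.

[11] E. Arda and A. Eryilmaz, "Sharp convergence and sample complexity of policy mirror descent for average-reward MDPs," arXiv:2610.04117, 2026.

[12] J. van den Brand *et al.*, "Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances," in *Proc. STOC*, 2021.

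[13] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[14] N. Karmarkar and R. M. Karp, "An efficient approximation scheme for the one-dimensional bin-packing problem," in *Proc. FOCS*, 1982.

[15] N. Dmitriev and E. Dynkin, "On characteristic roots of stochastic matrices," *Izv. Akad. Nauk SSSR Ser. Mat.*, vol. 10, 1946.

[16] F. I. Karpelevich, "On the characteristic roots of matrices with nonnegative elements," *Izv. Akad. Nauk SSSR Ser. Mat.*, vol. 15, 1951.

[17] B. Nagy and J. Zemánek, "A resolvent condition implying power boundedness," *Studia Math.*, vol. 134, 1999.

[18] E. Landau, "Über die Maximalordnung der Permutationen gegebenen Grades," *Arch. Math. Phys.*, vol. 5, 1903.

[19] M. Chrobak, "Finite automata and unary languages," *Theoret. Comput. Sci.*, vol. 47, 1986.

[20] L. J. Stockmeyer and A. R. Meyer, "Word problems requiring exponential time," in *Proc. STOC*, 1973.

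[21] H. Fernau and A. Krebs, "Problems on finite automata and the exponential time hypothesis," *Algorithms*, vol. 10, 2017.

[22] R. B. Kellogg and A. B. Stephens, "Complex eigenvalues of a non-negative matrix with a specified graph," *Linear Algebra Appl.*, vol. 20, 1978.

[23] J. Renegar, "On the computational complexity and geometry of the first-order theory of the reals, Part I," *J. Symbolic Comput.*, vol. 13, 1992.

[24] E. Petrank, "The hardness of approximation: Gap location," *Comput. Complexity*, vol. 4, 1994.

[25] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.*, vol. 63, 2001.
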